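# Nearest-Neighbor Reinforcement Learning in Average-Cost Problems Can Require a Tower of Cost Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel-based reinforcement learning replaces the transition law of a Markov decision process (MDP) by local averages of $m$ observed transitions. Ormoneit and Glynn state that this method is consistent for average-cost problems on $\mathbb R^d$ with positive, uniformly continuous transition densities, a $q$-step Doeblin condition with constant $\varphi$, and unbounded but uniformly integrable costs. We show that these conditions do not suffice for uniform averaging over $l$ nearest neighbors, and we bound from both sides the number of cost moments needed in the worst case. For $q=1$ it is asymptotic to $\log\tau/\log\frac1{1-\varphi}$ as $d\to\infty$, where $\tau$ is the strict kissing number of $\mathbb R^d$. For fixed $q\ge2$ and $\varphi$ it is a $(q-1)$-fold iterated exponential of $\Theta(d)$. The lower bounds hold for every choice of $l=o(m)$ with $l/\log m\to\infty$. The upper bounds hold if also $l/(\sqrt m\log m)\to\infty$. In that range, both bounds apply to the learned policy as well as to the estimated cost.

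## I. Introduction

Local averaging is attractive for reinforcement learning because it turns a sample trajectory into a finite "artificial" MDP, which dynamic programming can solve exactly [1], [2]. In the average-cost theory of Ormoneit and Glynn [1], the cost grows to infinity with the state, and its tail is only required to be uniformly integrable. This looks natural, since nearest-neighbor regression in $\mathbb R^d$ is consistent for every integrable response [3].

In this work we show that the analogy with regression breaks down. One nearest-neighbor average inflates the weight of a rare set by at most a constant factor, which is harmless in regression. The artificial chain, however, repeats the averaging indefinitely. The inflation then competes with the regeneration of the chain, and averaging can also suppress that regeneration.

Let $p^*(d,q,\varphi)$ be the critical number of cost moments, defined in Section II. Let $\tau$ be the largest number of unit vectors in $\mathbb R^d$ with mutual distances greater than one, and let $\exp^{(k)}$ be the $k$-fold iterated exponential. We prove that

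$$1+\frac{\log\tau-\log\log\tau-1}{\log\frac1{1-\varphi}}\ \le\ p^*(d,1,\varphi)\ \le\ 1+\frac{\log\tau}{\log\frac1{1-\varphi}}\qquad(d\ge2),\tag{1}$$

$$\exp^{(q-1)}(\log\tau-5)\ \le\ p^*(d,q,\varphi)\ \le\ \exp^{(q-1)}\Big(\frac{16q}{\varphi}\log4\tau\Big)\qquad(q\ge2,\ d\ge40).\tag{2}$$

Since $\log\tau$ is of order $d$, the requirement is linear in $d$ for $q=1$, exponential for $q=2$, doubly exponential for $q=3$, and so on. Even for $d=1$ it grows like a tower of height $(1+o(1))q$.

In particular, the nearest-neighbor case of Theorems 1 and 2 of [1] is false as stated. The proof in [1] sets the cost of the artificial MDP to zero outside a ball, and our examples show that this replacement changes the answer. They do not concern an algorithm that is actually run with truncated costs.

Later analyses of nearest-neighbor reinforcement learning treat discounted [4], [5] or finite-horizon [6] problems with bounded mean rewards. The quantization bounds of [7] cover average costs on unbounded state-spaces, with bounded costs and one-step minorization. The closest work is that of Györfi, Pestov, Walk, and Weiss [8] on regression in metric spaces. They trade moments of the response against norms of a neighbor-selection density, and they construct a non-Euclidean space in which all moments together do not suffice. We use the same duality between densities and moments, but our effect comes from iteration and occurs in $\mathbb R^d$. We know of no earlier bounds of the form (1) or (2).

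Section II formulates the problem and Section III describes the inflation mechanism. Sections IV and V state the lower and upper bounds, and Section VI concludes. The proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Assumptions

The MDP has states in $\mathbb R^d$, actions in $A=\{1,\dots,M\}$, kernels $P_a$, and costs $c(x,a)$. A policy is a Borel rule that chooses $a$ at $x$ with probability $\mu(x,a)$. It induces a kernel $P_\mu$ and a cost $c_\mu$. We fix $q\ge1$ and $0<\varphi<1$, and we adopt the conditions of [1].

**A.1:** Each $P_a(x,\cdot)$ has a strictly positive Lebesgue density.

**A.2:** These densities are uniformly continuous on $\mathbb R^d\times\mathbb R^d$.

**A.3:** Each $c(\cdot,a)$ is continuous, is at least one, and tends to infinity as $|x|\to\infty$.

**A.4:** There is a probability measure $\nu$ with $P_\mu^q(x,\cdot)\ge\varphi\nu$ for all $x$ and $\mu$.

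Every policy then has a unique invariant law $\pi_\mu$ [9]. We put $\eta_\mu=\pi_\mu(c_\mu)$ and $\eta^*=\inf_\mu\eta_\mu$. For $p>1$ and $\bar c=\max_ac(\cdot,a)$, the moment condition is

$$\sup_\mu\pi_\mu(\bar c^{\,p})<\infty.\tag{3}$$

In its place, [1] uses a uniform integrability condition, called A.8 there: the long-run average cost incurred in $\{|x|>u\}$ tends to zero as $u\to\infty$, uniformly in the policy and the initial state. Our examples satisfy both conditions.

### B. The Artificial MDP

The data $z_0,a_0,\dots,a_{m-1},z_m$ form one trajectory, generated from a fixed $z_0$ by a fixed exploration policy $\bar\mu$ with $\inf\bar\mu>0$. Let $\mathcal S=\{z_1,\dots,z_m\}$, and let $m_a$ count the indices $s$ with $a_s=a$. Among these indices, let $N_a(x)$ consist of the $l$ for which $z_s$ is closest to $x$, with ties broken by index. The artificial kernel of [1] with uniform neighbor weights is

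$$K_a(x,\cdot)=\frac{1-\vartheta}{l}\sum_{s\in N_a(x)}\delta_{z_{s+1}}+\frac{\vartheta}{m_a-l}\sum_{s\notin N_a(x),\ a_s=a}\delta_{z_{s+1}}.$$

Let $\Delta_\varrho$ be the set of distributions that give every action probability at least $\varrho$. The algorithm solves

$$\hat\eta_m+\hat h(x)=\min_{u\in\Delta_\varrho}\sum_au(a)\big[c(x,a)+K_a\hat h(x)\big]\tag{4}$$

and returns $\hat\eta_m$ and a minimizing policy $\hat\mu_m$. For a policy $\mu$ with values in $\Delta_\varrho$, the kernel $K_\mu$ has a unique invariant law $\hat\pi_\mu$ on $\mathcal S$. The estimate $\hat\eta_m$ is the minimum of $\hat\pi_\mu(c_\mu)$ over these policies.

### C. The Critical Number of Moments

A *tuning* is a choice of positive $l,\vartheta,\varrho$ as functions of $m$ such that

$$l/\log m\to\infty,\qquad l/m\to0,\qquad\vartheta\to0,\qquad\varrho\to0.$$

Theorem 2 of [1] imposes all four conditions, the first through condition (28) there. We call a tuning *wide* if $l/(\sqrt m\log m)\to\infty$. Up to a logarithmic factor, this is the neighborhood size that [1] requires of grids.

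A tuning is *consistent* for an MDP if $\hat\eta_m\to\eta^*$ and $\eta_{\hat\mu_m}\to\eta^*$ in probability, for all $z_0$ and $\bar\mu$. We define $p^*(d,q,\varphi)$ as the infimum of those $p>1$ for which some tuning is consistent for every MDP satisfying A.1–A.4 and (3).

We will use the bounds $e^{d/8}\le\tau\le3^d$. The upper bound is a comparison of volumes. For the lower bound, the closed $60^\circ$ caps around a maximal configuration cover the sphere, and each has measure at most $e^{-d/8}$ [10, Lemma 2.2].

## III. Averaging Operators That Inflate Rare States

### A. Gadgets

We first describe idealized local arrangements of the data. A *gadget* consists of finitely many *sites* $y_j\in\mathbb R^d$ with *sizes* $s_j>0$, and a nonempty set $I$ of sites called *inlets*. Each inlet $i$ is the center of a closed ball $U_i$ whose sites have total size one, and these balls cover all sites. A site stands for a cluster of $s_jl$ observations, so $U_i$ stands for the neighborhood of a point in cluster $i$. Put

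$$s_I=\sum_{i\in I}s_i,\qquad\beta_j=\sum_{i\in I:\ y_j\in U_i}s_i.$$

If every observation at an inlet has unit weight, one averaging step gives weight $\beta_j$ to each observation at site $j$. The numbers $s_j\beta_j/s_I$ sum to one, and we call them the *outcome probabilities*. We use three gadgets.

1. **Point.** There is one inlet, of size one.

2. **Line.** Three inlets of size $1/2$ lie at positions $0,2,5$ on a line. The multipliers $\beta_j$ are $1,\frac32,\frac12$, with outcome probabilities $\frac13,\frac12,\frac16$. The mean of $\log\beta$ is $\gamma_0=\frac16\log\frac{27}{16}>0.087$.

3. **Star** with parameter $0<\delta<1$. There are $\tau$ inlets of size $\delta$, at unit vectors with mutual distances greater than one. At the origin is a *core* of size $1-\delta$, which is not an inlet. The outcome is the core with probability $1-\delta$, and its multiplier is $\tau\delta$. The other outcomes have multiplier $\delta$.

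To see the mechanism, arrange stars in levels. The true chain enters a core, moves to an inlet of the next level, and then restarts. At that inlet the artificial chain usually copies a transition of the adjacent core, so it advances another level with probability $1-\delta$. Meanwhile, the true mass of the levels falls by a factor of about $\tau\delta$ per level. With $\delta=e/\tau$, level $L$ has true mass about $e^{-L}$ and artificial mass about $e^{-eL/\tau}$. Controlling its cost therefore takes about $\tau/e$ moments.

If the true chain may live longer, the rare transitions that would escape can be hidden beside another core. Each repetition of this step gains an exponential.

### B. Plans

A *plan* is a finite rooted tree. Each node $v$ carries a gadget, and each site $j$ of that gadget has at most one child $vj$. The root and a nonempty set $T$ of childless *terminal* nodes carry the point gadget.

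Given a restart probability $0<\zeta<1$, define true and artificial weights, both equal to one at the root, by

$$w_{vj}=(1-\zeta)\,w_v\,\frac{s_j}{s_I},\qquad\hat w_{vj}=(1-\zeta)\,\hat w_v\,\frac{s_j\beta_j}{s_I}.\tag{5}$$

Here sizes and multipliers refer to the gadget at $v$. Let $w_T$ and $\hat w_T$ be the sums of the weights over $T$, and put

$$W=1+\sum_v\sum_{j\notin I}\frac{w_vs_j}{s_I},\qquad\Lambda=\frac{\hat w_T}{W\,w_T^{1/p}}.$$

We call $\Lambda$ the *gain* of the plan. Its *lifetime* is the largest number of nodes on a downward path whose edges, except possibly the first, all leave from inlets.

**Proposition 1:** Suppose that $p>1$ satisfies one of the following conditions.

(i) $p<1+\gamma/\log\frac1{1-\varphi}$, where $\gamma=\gamma_0$ or, for $d\ge2$, $\gamma=\log\tau-\log\log\tau-1$.

(ii) $q\ge2$, $\log\tau>5$, and $p\le\exp^{(q-1)}(\log\tau-5)$.

(iii) $q\ge53$ and $p\le\exp^{(q-52)}(1)$.

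Then there are a $\zeta$ and plans of arbitrarily large gain such that either $\zeta>\varphi$ or all these plans have lifetime at most $q$.

## IV. Inconsistency

The two alternatives in Proposition 1 are two ways to satisfy A.4. By placing plans of increasing gain in ever rarer regions of one state-space, we obtain the lower bounds.

**Theorem 1:** Let $p$ be as in Proposition 1 and fix any tuning. Take $z_0=0$ and uniform exploration.

(a) There are a one-action MDP satisfying A.1–A.4, A.8, and (3), and sample sizes $m_n\to\infty$, such that $\eta^*\le2$ and $\hat\eta_{m_n}\to\infty$ in probability.

(b) Suppose the tuning is wide, and let $D>0$. There are a two-action MDP satisfying the same conditions, and sample sizes $m_n\to\infty$, such that $\eta^*\le2$ and $\Pr(\eta_{\hat\mu_{m_n}}\ge D/2)\to1$.

In part (a) the plain average of the observed costs converges to $\eta^*$, so the failure is caused by the averaging operator. Slow mixing is not responsible either. Under (ii) or (iii), $\varphi$ may be arbitrarily close to one, and the true chain restarts within $q$ steps with certainty.

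## V. Consistency

For the upper bounds we show that, with enough moments, the artificial invariant law cannot give much weight to the tail. Let $\sigma(z,a)=\bar\mu(z,a)/m$, a probability measure on $\mathcal S\times A$.

**Proposition 2:** Assume A.1, A.2, and A.4, let the tuning be wide, and suppose that

$$p>1+\frac{\log\tau}{\log\frac1{1-\varphi}}\quad\text{if }q=1,\qquad p\ge\exp^{(q-1)}\Big(\frac{16q}\varphi\log4\tau\Big)\quad\text{if }q\ge2.\tag{6}$$

For every sufficiently large cube $C$ centered at the origin there is a constant $\Gamma$ such that, with probability tending to one,

$$\sum_{z\in\mathcal S\setminus C}\sum_a\hat\pi_\mu(z)\,\bar\mu(z,a)f(z,a)\le\Gamma\,\|f\|_{L^p(\sigma)}$$

for all $f\ge0$ and all $\Delta_\varrho$-valued policies $\mu$ that equal $\bar\mu$ outside $C$.

The proof sorts state-action pairs into $q$ ranks according to how soon they lead to $C$. A pair can lose its progress toward $C$ only if its rank is rare among its neighbors. A packing argument shows that such pairs have little influence. Each rank below the highest costs one exponential.

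**Theorem 2:** If $p$ satisfies (6), then every wide tuning is consistent for every MDP satisfying A.1–A.4 and (3).

Condition (6) involves neither the number of actions nor the exploration policy. The two theorems and the bounds on $\tau$ immediately give the following.

**Corollary 1:** The bounds (1) and (2) hold. For fixed $\varphi$ and $q\ge2$, as $d\to\infty$,

$$p^*(d,1,\varphi)\sim\frac{\log\tau}{\log\frac1{1-\varphi}},\qquad p^*(d,q,\varphi)=\exp^{(q-1)}(\Theta(d)).$$

For all $d,q,\varphi$ we have $1<p^*<\infty$. For fixed $d$ and $\varphi$, the least $k$ with $\exp^{(k)}(1)\ge p^*$ is $(1+o(1))q$ as $q\to\infty$.

## VI. Conclusions

For nearest-neighbor reinforcement learning with unbounded costs, the dimension affects whether the method converges at all. The Doeblin lag $q$, which affects the true mixing time only linearly, determines the height of a tower in the moment requirement.

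These are worst-case statements, and the examples depend on the tuning. We have not determined the constant at the top of the tower in (2), or whether Theorem 2 extends to tunings that are not wide. We have not treated nonuniform weights, grids, or trees.

## Appendix

### I. Two Lemmas on Neighborhoods

The first lemma is a weighted form of Stone's lemma [3], with the kissing-number argument used in [11].

**Lemma 1:** Let $E\subset\mathbb R^d$ be a finite set with nonnegative weights. For $x\in E$, let $B(x)$ be a closed ball centered at $x$ such that $E\cap B(x)$ has weight at most $\theta$. Then for every $z$ the set $\{x\in E:z\in B(x)\}$ has weight at most $\tau\theta$.

*Proof:* Select the point $x_1$ of this set farthest from $z$, discard the points in $B(x_1)$, and repeat. For $i<j$ we have $|x_i-x_j|>|x_i-z|\ge|x_j-z|$, so the angle at $z$ exceeds $60^\circ$. Hence there are at most $\tau$ steps, and each discards weight at most $\theta$. ∎

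From now on, estimates about the sample hold with probability tending to one, uniformly in the points and sets mentioned. We write "const" for positive constants that do not depend on $m$.

By A.2 the transition densities are bounded, and by A.1 and A.2 they are bounded below on compact sets. Thus the $\pi_\mu$ have uniformly bounded densities, and $\pi_a(dz)=\bar\mu(z,a)\pi_{\bar\mu}(dz)$ has a density bounded below on compact sets.

Let $r=(l/m)^{1/d}$, and let $B_a(x)$ be the smallest closed ball about $x$ that contains $z_s$ for all $s\in N_a(x)$. Let $\bar P_a(x,\cdot)$ be the mean of $P_a(z,\cdot)$ under $\pi_a(dz\mid B_a(x))$. Given a cube $C$ and $0<\varepsilon<1$, partition $C$ into congruent cubes, called *cells*, with diameter between $\varepsilon r/2$ and $\varepsilon r$.

**Lemma 2:** Assume A.1, A.2, A.4, and a wide tuning. Fix $C$, $\varepsilon$, and a bounded Borel function $\psi$.

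(a) For all $x\in\mathbb R^d$, we have $K_a\psi(x)=\bar P_a\psi(x)+o(1)$ and

$$\frac1l\sum_{z\in\mathcal S\cap B_a(x)}\bar\mu(z,a)\psi(z)=\pi_a(\psi\mid B_a(x))+o(1).$$

(b) For all $x\in\mathbb R^d$ and all balls or cubes $Q$ of diameter at least $\varepsilon r/2$, we have $K_a(x,Q)=\bar P_a(x,Q)+o(\operatorname{vol}Q)$.

(c) For $x\in C$, the radius of $B_a(x)$ is of exact order $r$. Every cell contains at least $\mathrm{const}\cdot l$ states $z_s$ with $a_s=a$.

(d) For all $x$ and $z$, we have $(K_a1_CK_b)(x,\{z\})=O(1/m)$. If $x,z_s\in C$, then $K_{\bar\mu}^2(x,\{z_{s+1}\})\ge\mathrm{const}/m$.

(e) Let $\partial_a(x)$ be the union of $N_a(x)\triangle N_a(x')$ over $|x'-x|\le\varepsilon r$. Then $|\partial_a(x)|=O(\varepsilon l)$ for $x\in C$, and $\operatorname{vol}\{x\in C:s\in\partial_a(x)\}=O(\varepsilon l/m)$ for every $s$. The implied constants do not depend on $\varepsilon$.

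*Proof:* We use the relative deviation inequality of Vapnik and Chervonenkis [12, Theorem 5.1] in the following form. Take $n$ i.i.d. observations and a class of sets of VC dimension $V$, and put $L=V\log2n+\log(1/\delta)$. With probability at least $1-\delta$, the count in every set of the class differs from its mean $n'$ by at most $\mathrm{const}\,(\sqrt{n'L}+L)$.

To apply it we use blocking, in the spirit of [13]. Let $b$ be a large multiple of $\log m$. Discard the first $b$ transitions and group the others by their time modulo $b$. By A.4, each group is within total variation $1/m$ of an i.i.d. stationary sample.

For a fixed $f$ with values in $[0,1]$, apply the inequality with $\delta=1/m$ to the sets $\{z\in B,\ z'\in Q,\ f(z,a,z')>t\}$. Here $B$ and $Q$ range over balls, spherical shells, cubes, and $\mathbb R^d$. Summing over groups and integrating over $t$ gives

$$\sum_s1_B(z_s)1_Q(z_{s+1})f(z_s,a_s,z_{s+1})=\text{its stationary mean}+O\big(\sqrt{n_{BQ}}\log m+\log^2m\big),\tag{7}$$

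where $n_{BQ}$ is the stationary mean number of transitions from $B$ to $Q$.

Almost surely no sphere contains more than $d+2$ sample states. Hence (7) gives $m\pi_a(B_a(x))\sim l$, and (a) and (c) follow. For (b), take $B=B_a(x)$. Then $n_{BQ}=O(l\operatorname{vol}Q)$, and $l\operatorname{vol}Q/\log^2m\to\infty$ because the tuning is wide. The $\vartheta$-term of $K_a$ contributes $O(\vartheta\operatorname{vol}Q)$.

For (d), the points $y\in C$ with $s\in N_b(y)$ lie in a ball of radius $O(r)$ about $z_s$. By (b), $K_a(x,\cdot)$ gives that ball mass $O(l/m)$. The next step has probability at most $1/l$, and its $\vartheta$-term is $O(1/m)$. Conversely, if $z_s\in C$, then $s\in N_{a_s}(y)$ throughout a ball of radius $\mathrm{const}\cdot r$ about $z_s$. For $x\in C$ this ball has mass at least $\mathrm{const}\cdot l/m$.

For (e), the radius of $B_a(x)$ is 1-Lipschitz in $x$. So if $s\in\partial_a(x)$, then $z_s$ is within $2\varepsilon r$ of the boundary of $B_a(x)$. This shell has volume $O(\varepsilon l/m)$, and (7) gives the first claim.

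It also follows that the ball centered at $x$ with $z_s$ on its boundary has radius $O(r)$ and $\pi_a$-mass $(1+O(\varepsilon))l/m$. As $x=z_s+te$ moves along a ray, these balls are nested, and their mass grows at least at a constant rate in $t^d$. The possible values of $t^d$ therefore lie in an interval of length $O(\varepsilon l/m)$. Integration over the unit vector $e$ proves the second claim. ∎

The proof uses the MDP only through $d,M,q,\varphi,\inf\bar\mu$ and the density bounds. It therefore also applies when the MDP and $\psi$ vary deterministically with $m$, provided these quantities and $\sup|\psi|$ are controlled uniformly.

### II. Proof of Proposition 1

A *round* is a finite tree of gadgets in which some childless sites are designated as *exits*. Move through it according to the outcome probabilities. Let $1-\kappa$ be the probability of reaching an exit, and let $X$ be the sum of $\log\beta$ along the way. Let $\gamma=E[X\mid\text{exit}]$, and let $k$ be the largest number of gadgets on a path. We claim that the gain can be made arbitrarily large if

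$$(p-1)\log\frac1{(1-\kappa)(1-\zeta)^k}<\gamma.\tag{8}$$

Choose $\gamma'<\gamma$ that also satisfies (8). Attach a round to the root, a further round to each exit, and so on, with terminal nodes after round $L$. For each $n\le L$, delete the subtree below any exit of round $n$ at which $X_1+\dots+X_n<\gamma'n$.

A random walk with positive drift stays nonnegative forever with positive probability. Hence

$$\hat w_T\ge\mathrm{const}\,\big[(1-\kappa)(1-\zeta)^k\big]^L,$$

with a constant independent of $L$. By (5), $\hat w_v/w_v$ is the product of the multipliers leading to $v$. Thus $w_T\le e^{-\gamma'L}\hat w_T$, and $w_v=O(\hat w_v)$ at every retained node. The $\hat w_v$ at any one depth sum to at most one, so $W=O(L)$. It follows that

$$\Lambda\ge\hat w_T^{1-1/p}e^{\gamma'L/p}/W\to\infty.$$

*Case (i).* Let the round be a single gadget all of whose sites are exits, so that $\kappa=0$ and $k=1$. The line gives $\gamma=\gamma_0$. For $d\ge2$, the star with $\delta=1/\log\tau$ gives

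$$\gamma=\log\delta+(1-\delta)\log\tau=\log\tau-\log\log\tau-1.$$

Then (8) holds for $\zeta$ slightly larger than $\varphi$.

*Cases (ii) and (iii).* Take $t=0$ and $t=50$, respectively, and put

$$n=q-1-t,\qquad x=t\gamma_0+\log\tau-5>0,\qquad E_j=\exp^{(j)}(x).$$

Let $R_0=1$ and $R_j=e^{j-1}E_j$ for $j\ge1$. In both cases $p\le E_n\le R_n$.

The round consists of $t$ levels of lines followed by $n$ levels of stars, where the $j$th star has parameter $R_{j-1}/R_j$. The cores are the exits. Every other site leads to the next level, except that the inlets of the last star are childless. The resulting plans have lifetime at most $1+t+n=q$, and $\kappa=1/R_n$.

Given an exit, the probability that it occurs at star $j$ is

$$\frac{1/R_{j-1}-1/R_j}{1-1/R_n}\le\frac1{R_{j-1}}.$$

In that event the multipliers of the stars have product $\tau/R_j$. We have $\log R_1=x$, and $\log R_j=j-1+E_{j-1}\le2E_{j-1}$ for $j\ge2$. Therefore

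$$\gamma\ge t\gamma_0+\log\tau-\sum_{j=1}^n\frac{\log R_j}{R_{j-1}}\ge5-2\sum_{j\ge2}e^{-(j-2)}>1.$$

On the other hand, $(p-1)\log\frac1{1-\kappa}\le\frac{p-1}{R_n-1}\le1$. So (8) holds for small $\zeta$. ∎

### III. Proof of Theorem 1

As in the classical slow-convergence constructions [14], we use one part of the state-space for each sample size $m_n$. Let $g$ be the standard Gaussian law. Fix a small $\varepsilon_0$ and a ball $C_0$ about the origin with $g(C_0)\ge1-\varepsilon_0$. For part (a), omit action 2 and put $D=0$.

**1. The MDP.** Layer $n\ge1$ is specified by a weight $\varepsilon_n\le\varepsilon_{n-1}/2$, a plan from Proposition 1, a number $N$, and a radius $\rho_n$. These are chosen in Step 3. The ball $\{|x|\le\rho_n\}$ will contain $C_0$ and all earlier layers, with

$$g(|x|>\rho_n)\le\zeta\varepsilon_n\min(1,w_T).$$

For each node $v$, place $\lceil Nw_v/s_I\rceil$ magnified and translated copies of its gadget. The unit ball about a placed site $y_k$ is a *cluster*. Put $\chi_k(x)=\min\{1,(2-|x-y_k|)^+\}$. The *layer* is the union of the supports of these functions.

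Choose the magnification and spacing so that the supports are disjoint and lie in $\{|x|>3\rho_n\}$. Choose them also so that, from any point of an inlet cluster $i$, all points of the clusters in $U_i$ are nearer than all other clusters of the layer and nearer than $\{|x|\le\rho_n\}$.

To *draw from a site* means to choose one of its copies uniformly and then to sample a fixed Lipschitz density on the unit ball, translated to that cluster. If the site of cluster $k$ has a child, let $F_k$ be the law that draws from inlet $i$ of the child with probability $s_i/s_I$. Otherwise put $F_k=0$. The entrance law $\iota_n$ draws from the root with probability $1/W$, and from a non-inlet site $j$ of node $v$ with probability $w_vs_j/(s_IW)$. Define

$$F(x,\cdot)=(1-\zeta)\sum_k\chi_k(x)F_k,\qquad P_a(x,\cdot)=F(x,\cdot)+\big(1-F(x,\mathbb R^d)\big)\nu_a,$$

$$\nu_1=\Big(1-\sum_{n\ge1}\varepsilon_n\Big)g+\sum_{n\ge1}\varepsilon_n\iota_n,\qquad\nu_2=g.$$

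A draw from $\nu_a$ is a *restart*. The cost is $c(x,a)=1+\sum_nc_n(x)+D\,1\{a=2\}$, where

$$c_n(x)=\min\{1,(|x|-\rho_n)^+\}+w_T^{-1/p}\sum_{k\text{ terminal in layer }n}\chi_k(x).$$

By (5) and induction on the depth, a draw from $\iota_n$ leads to site $j$ of node $v$ before the next restart with probability

$$w_vs_j/(s_IW).\tag{9}$$

**2. The assumptions.** The transition densities are bounded and jointly Lipschitz, and $P_a(x,\cdot)\ge\zeta(1-\varepsilon_0)g$. Thus A.1 and A.2 hold, and A.3 is clear. If $\zeta>\varphi$, then A.4 follows for small $\varepsilon_0$.

Otherwise the lifetimes are at most $q$, so a restart occurs within $q$ steps from any state. A restart lands in $C_0$ with probability at least $(1-\varepsilon_0)^2$, and it is then followed by another restart. Hence $P_\mu^q(x,\cdot)\ge(1-\varepsilon_0)^{2q}g\ge\varphi g$.

Let $\Pi=(g+\sum_n\varepsilon_n\iota_n)\sum_{t\ge0}F^t$. Decomposing at the last restart gives $P_\mu^t(x,\cdot)\le F^t(x,\cdot)+\Pi$ and $\pi_\mu\le\Pi$ for every policy. The kernel $F$ has mass at most $1-\zeta$, vanishes off the layers, and never changes the layer. So $\Pi(|x|>\rho_n)\le3\varepsilon_n/\zeta$. By (9), the terminal supports in layer $n$ have $\Pi$-mass at most $2\varepsilon_nw_T$. For small $\varepsilon_0$,

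$$\sum_n\|c_n\|_{L^p(\Pi)}\le2\sum_n(3\varepsilon_n/\zeta)^{1/p}\le1.$$

This proves (3) and $\eta^*\le2$. It also proves A.8, because $\bar c$ is bounded on each layer and so $F^t\bar c(x)\to0$. Finally, $\pi_\mu(C_0)\ge1-2\varepsilon_0/\zeta\ge3/4$.

**3. Choice of the layers.** Suppose that the earlier layers and $m_{n-1}$ are fixed, with $m_0=1$. Take $\varepsilon_n\le\min\{\varepsilon_{n-1}/2,\ 1/(nm_{n-1})\}$. Put $A_n=2+D+\sum_{k<n}\sup c_k$, and choose a plan with

$$\varepsilon_n\Lambda\ge20nA_n/\zeta.\tag{10}$$

For each $m$ we build a candidate layer $n$, with $\rho_n\to\infty$ and $m\,g(|x|>\rho_n)\to0$ as $m\to\infty$. We analyze the MDP with only the first $n$ layers, in which the weight of later layers is returned to $g$. The conclusions of Steps 4 and 5 will hold with probability tending to one. We then fix $m_n\ge n$, and the corresponding layer, so that they hold, and no Gaussian draw exceeds $\rho_n$ in norm, with probability at least $1-1/n$.

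Adding the later layers then changes the sample with additional probability at most $2m_n\varepsilon_{n+1}\le2/n$. It does not change the cost on the sample or on $C_0$. It therefore suffices to treat the $n$-layer MDP as $m\to\infty$.

With probability tending to one, no Gaussian draw exceeds $\rho_n$ in norm. Up to this event, the times of the draws from $\iota_n$ form a renewal process whose law does not depend on $m$, since all copies of a gadget behave alike. Their number is $(\theta+o(1))m$ for some $\theta>0$. Take $N=\theta m/(MWl)$, which tends to infinity.

The excursions that start with these draws, including their actions, are i.i.d., and each visits a cluster at most once. Since $l/\log m\to\infty$, equation (9), Chernoff's inequality, and a union bound give two facts:

- Every cluster of site $j$ contains $(s_j+o(1))l$ observations of each action.
- If the site has a child, a fraction $(1-\zeta)s_i/s_I+o(1)$ of these observations move to its inlet $i$.

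The neighbors of a point in inlet cluster $i$ thus agree with the observations in the clusters of $U_i$, up to $o(l)$ exceptions. Start the artificial chain in any root cluster, under any policy. By induction on the depth, after $\operatorname{depth}(v)$ steps it has reached inlet $i$ of node $v$ without leaving the layer with probability at least

$$\hat w_vs_i/s_I-o(1).\tag{11}$$

**4. Proof of (a).** Put $\xi=\zeta\varepsilon_n/W$. We show that $K_1(z,\text{root})\ge\xi/8$ for all $z\in\mathcal S$, where "root" denotes the union of the root clusters.

Let $Y_s$ indicate that $z_{s+1}$ lies in the root. Its conditional mean given the past is at least $\xi$. For a fixed ball $B$, the process $\exp\sum_{s<t}1_B(z_s)(\xi/2-Y_s)$ is therefore a supermartingale, and

$$\Pr\Big(\sum_s1_B(z_s)\ge\tfrac34l,\ \ \sum_s1_B(z_s)Y_s\le\tfrac14\xi l\Big)\le e^{-\xi l/8}.\tag{12}$$

We need this for the random balls $B_{ij}$ with center $z_i$ and with $z_j$ on the boundary. Drive the chain by i.i.d. innovations, each of which, with probability $\zeta$, forces a restart at a point independent of the current state. Let $b=\lceil3\zeta^{-1}\log m\rceil$. Replace the innovations in the $b$ steps before time $i$, and in the $b$ steps before time $j$, by independent copies.

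Outside an event of probability $4m^{-3}$, the ball $B_{ij}$ equals a function of the removed innovations, and the two trajectories differ at only $O(b)=o(l)$ times. The new trajectory is independent of the removed innovations, so (12) applies to it conditionally. A union bound over $i,j$ shows that $\sum_{s\in N_1(z)}Y_s\ge\xi l/5$ for all $z\in\mathcal S$, which proves the claim.

The artificial invariant law therefore gives the root mass at least $\xi/8$. By (11), it gives the terminal clusters mass at least $\xi\hat w_T/16$. By (10),

$$\hat\eta_m\ge\frac{\xi\hat w_T}{16\,w_T^{1/p}}=\frac{\zeta\varepsilon_n\Lambda}{16}\ge n.$$

**5. Proof of (b).** The density bounds are uniform in $m$, so Lemma 2 applies. The cost of the $n$-layer MDP is bounded uniformly in $m$, and it is at most $A_n$ off layer $n$. Take a cube $C$ with $g(C)\ge3/4$; for large $m$ it does not meet layer $n$. By Lemma 2(b),

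$$K_a(x,Q)\ge\zeta g(Q)/3\quad\text{for all }x,\ a,\text{ and cells }Q.\tag{13}$$

In particular, the artificial chain leaves layer $n$ with probability at least $\zeta/4$ at each step. Sample points outside layer $n$ have all their neighbors outside it. Under the policy that uses action 1 with probability $\varrho$, the chain therefore enters the layer with probability at most $\varrho+\vartheta$ per step. Hence $\hat\eta_m\le A_n+o(1)$.

Normalize $\min_{\mathcal S}\hat h=0$. Put $\Omega=\max_{\mathcal S}\hat h$ and $Y=\sum_Qg(Q)\min_{\mathcal S\cap Q}\hat h$. Equation (4) at the minimum point, together with (13), gives $\zeta Y/3\le\hat\eta_m$. By (4) and Lemma 2(e), $\hat h$ varies by at most $O(\varepsilon)\Omega+o(1)$ on a cell. Equation (4) at the maximum point now gives

$$\Omega\le\sup c+\big(1-\tfrac13\zeta g(C)\big)\Omega+O(\varepsilon)\Omega+o(1).$$

Taking $\varepsilon$ small shows that $\Omega=O(1)$.

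For $x\in C_0$ we have $\bar P_a(x,\cdot)=\nu_a$. Taking $C$ large and then $\varepsilon$ small, we obtain from Lemma 2(b)

$$K_2\hat h(x)\le Y+1\le3\hat\eta_m/\zeta+1.$$

Next, iterate (4) from a root point until the chain leaves layer $n$, which takes at most $4/\zeta$ steps on average. By (11), $\hat h\ge\frac12\hat w_Tw_T^{-1/p}-4\hat\eta_m/\zeta$ on the root. For $x\in C_0$, Lemma 2(a) gives $K_1(x,\text{root})=\varepsilon_n/W+o(1)$. Since $\hat h\ge0$ on $\mathcal S$, condition (10) yields

$$K_1\hat h(x)-K_2\hat h(x)\ge\tfrac12\varepsilon_n\Lambda-7A_n/\zeta-1-o(1)>D.$$

So $\hat\mu_m(x,2)=1-\varrho$ on $C_0$. In the full MDP any such policy has average cost at least $\frac34(1-\varrho)D\ge D/2$. ∎

### IV. Proof of Proposition 2

We work with state-action pairs $\xi=(x,a)$ and the kernels

$$\mathbf P(\xi,(dy,b))=P_a(x,dy)\,\bar\mu(y,b),\qquad\mathbf K(\xi,(z_{s+1},b))=\frac{1\{s\in N_a(x)\}}l\,\bar\mu(z_{s+1},b).$$

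Put $F_0=C\times A$. Apply A.4 to the policy that uses $a$ at the single point $x$ and $\bar\mu$ elsewhere. A return to $x$ has probability zero, so $\mathbf P^q(\xi,F_0)\ge\varphi\nu(C)$ for every $\xi$. For a fixed set $F$ of pairs, Lemma 2(a) gives

$$\mathbf K((x,a),F)=\int\mathbf P((z,a),F)\,\pi_a(dz\mid B_a(x))+o(1).\tag{14}$$

**1. Reduction to a weighted norm.** Let $J$ be the restriction of $\mathbf K$ to $\Xi=(\mathcal S\setminus C)\times A$. We use the Schur test. Let $\omega$ take values in $[\frac12,1]$ on $\Xi$, and put

$$\theta=(J\omega/\omega)^{p-1},\qquad\|f\|_*^p=\sum_\Xi\sigma\,\omega^{1-p}f^p.$$

For $f\ge0$, Hölder's inequality gives $(Jf)^p\le(J\omega)^{p-1}J(\omega^{1-p}f^p)$. Summing against $\sigma\omega^{1-p}$, we get $\|Jf\|_*^p\le(\max_s\Theta_s)\|f\|_*^p$, where

$$\Theta_s=\frac1l\sum_{x\in\mathcal S\setminus C}\bar\mu(x,a_s)\,\theta(x,a_s)\,1\{s\in N_{a_s}(x)\}.$$

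By Lemmas 1 and 2(a), this sum is at most $\tau+o(1)$ when $\theta$ is replaced by one.

It suffices to choose $\omega$ so that $\max_s\Theta_s$ is bounded away from one from below. To see this, let $w(z,a)=\hat\pi_\mu(z)\bar\mu(z,a)$ on $\Xi$. Invariance gives

$$\hat\pi_\mu=\hat\pi_\mu K_\mu1_CK_\mu+\hat\pi_\mu1_{C^c}K_{\bar\mu}.$$

The first term gives each point mass $O(1/m)$ by Lemma 2(d), and so does the $\vartheta$-part of the second. Hence $w\le\mathrm{const}\cdot\sigma+wJ$. Iterating,

$$w(f)\le\mathrm{const}\sum_{t\ge0}\sigma(J^tf)\le\mathrm{const}\sum_{t\ge0}\|J^tf\|_*\le\Gamma\|f\|_{L^p(\sigma)}.$$

**2. The case $q=1$.** Take $\omega=1$. By (14), $J\omega\le1-\varphi\nu(C)+o(1)$. Therefore

$$\Theta_s\le\tau\,(1-\varphi\nu(C))^{p-1}+o(1).$$

By (6), the main term is less than one for large $C$.

**3. The case $q\ge2$.** Let $\nu(C)\ge1/2$ and $\alpha=\varphi/(2q)$. Define

$$F_j=F_{j-1}\cup\{\xi:\mathbf P(\xi,F_{j-1})\ge\alpha\},$$

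and say that pairs in $F_j\setminus F_{j-1}$ have *rank* $j$. By induction, $\mathbf P^j(\xi,F_0)\le j\alpha$ for $\xi\notin F_j$. Hence every $\xi$ satisfies

$$q\alpha\le\mathbf P^q(\xi,F_0)\le\mathbf P(\xi,F_{q-1})+(q-1)\alpha.$$

Thus $\mathbf P(\xi,F_{q-1})\ge\alpha$ for all $\xi$, and all ranks are at most $q$. Put

$$b_q=0,\qquad b_{q-1}=b=\frac2\alpha\log4\tau,\qquad b_{j-1}=e^{3b_j}\quad(1\le j<q).$$

We have $b\ge16$, and $4e^{3x}\le e^{4x}$ for $x\ge16$. So $4b_0\le\exp^{(q-1)}(4b)\le p$ by (6). In particular $2b_1\le b_0\le p-1$.

Define $\omega=1-b_j/(p-1)$ on pairs of rank $j\ge1$, and $\omega=0$ on $F_0$. Then $\frac12\le\omega\le1$ on $\Xi$, and $\omega\le1-b_{j-1}/(p-1)$ on $F_{j-1}$. We use $1-u\le e^{-u}$, and $1-u\ge e^{-2u}$ for $0\le u\le\frac12$. For $\xi$ of rank $j$ these give

$$\theta(\xi)\le\exp\big(2b_j-b_{j-1}\mathbf K(\xi,F_{j-1})\big).\tag{15}$$

For rank $q$, (14) gives $\mathbf K(\xi,F_{q-1})\ge\alpha/2$, so $\theta\le1/(4\tau)$.

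For $j<q$, put $\delta_j=e^{-2b_j}/(4q\tau)$. Call a pair $(x,a)$ of rank $j$ *isolated* if

$$\frac1l\sum_{z\in\mathcal S\cap B_a(x)}\bar\mu(z,a)\,1\{(z,a)\text{ has rank }j\}\le\delta_j.$$

Apply Lemma 1, with weights $\bar\mu(\cdot,a_s)/l$, to the points $x$ for which $(x,a_s)$ is isolated of rank $j$. By (15), their contribution to $\Theta_s$ is at most $\tau\delta_je^{2b_j}=1/(4q)$.

If $\xi$ has rank $j<q$ and is not isolated, then Lemma 2(a) and (14) give $\mathbf K(\xi,F_{j-1})\ge\alpha\delta_j/2$. Since $2q\le1/\alpha\le b/4$, $4\tau\le e^{b/8}$, and $b_j\ge b\ge16$,

$$\frac{b_{j-1}\alpha\delta_j}2=\frac{\alpha e^{b_j}}{8q\tau}\ge\frac{16\,e^{7b_j/8}}{b_j^2}\ge3b_j\ge2b_j+\log4\tau.$$

So again $\theta\le1/(4\tau)$. Altogether,

$$\Theta_s\le\frac{\tau+o(1)}{4\tau}+\frac{q-1}{4q}\le\frac12$$

for large $m$. ∎

### V. Proof of Theorem 2

By A.3 and (3), the family $\{\pi_\mu\}$ is tight. By A.2 and Scheffé's lemma, $x\mapsto P_a(x,\cdot)$ is continuous in total variation. Lemma 2(c) therefore shows that $\bar P_a(x,\cdot)-P_a(x,\cdot)\to0$ in total variation, uniformly on compact sets.

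Since $\eta^*\le\eta_{\hat\mu_m}$, it suffices to prove that $\hat\eta_m\le\eta^*+o(1)$ and $\eta_{\hat\mu_m}\le\hat\eta_m+o(1)$ in probability.

**1. The estimate is not too large.** Fix a policy $\mu$ with $\inf\mu>0$ that equals $\bar\mu$ outside a large cube. For large $u$, apply Proposition 2 to $f=\bar c\,1\{|x|>u\}$. By the ergodic theorem and (3), $\hat\pi_\mu(c_\mu1\{|x|>u\})$ is asymptotically as small as we wish when $u$ is large. In particular, the laws $\hat\pi_\mu$ are asymptotically tight.

For the bounded function $c'=c_\mu1\{|x|\le u\}$, condition A.4 gives a bounded solution of Poisson's equation $h-P_\mu h=c'-\pi_\mu(c')$. As in [1, Proposition 1],

$$\hat\pi_\mu(c')-\pi_\mu(c')=\hat\pi_\mu(K_\mu h-P_\mu h).$$

This tends to zero by Lemma 2(a) and tightness. Hence $\hat\eta_m\le\hat\pi_\mu(c_\mu)\to\eta_\mu$.

Such policies approach $\eta^*$. Given any $\mu_0$, let $\mu=(1-\gamma)\mu_0+\gamma\bar\mu$ on a cube $C$, and $\mu=\bar\mu$ elsewhere. By A.4,

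$$\|\pi_\mu-\pi_{\mu_0}\|_{TV}\le\frac q\varphi\,\|\pi_{\mu_0}P_\mu-\pi_{\mu_0}\|_{TV}\le\frac q\varphi\big(\gamma+\pi_{\mu_0}(C^c)\big).$$

With (3), this gives $\eta_\mu\to\eta_{\mu_0}$ as $\gamma\downarrow0$ and $C\uparrow\mathbb R^d$. Therefore $\hat\eta_m\le\eta^*+o(1)$.

**2. A local bound on $\hat h$.** Normalize $\min_{\mathcal S}\hat h=0$, and let $x_*$ attain the minimum. By (4), both $c_{\hat\mu_m}(x_*)$ and $K_{\hat\mu_m}\hat h(x_*)$ are at most $\hat\eta_m=O(1)$. In particular, $x_*$ lies in a fixed compact set. For a cell $Q$ of any cube $C$, write $\hat h_Q=\min_{\mathcal S\cap Q}\hat h$. Lemma 2(b) gives

$$\sum_Q\operatorname{vol}(Q)\,\hat h_Q=O(1).\tag{16}$$

Apply this to the unit cube, with $\varepsilon$ so small that $Q$ lies in the interior of $B_a(y)$ for all $y\in Q$. At least half of the cells contain a sample point $y$ with $\hat h(y)=O(1)$. For such $y$, (4) gives $K_a\hat h(y)=O(1)$ for some $a$.

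By Lemma 2(c) and Markov's inequality, there is a constant $H_0$ such that each of these cells contains $\mathrm{const}\cdot l$ states $z_s$ whose successors lie in $G=\{z\in\mathcal S:\hat h(z)\le H_0\}$. There are thus at least $\mathrm{const}\cdot m$ such states in the unit cube.

By Step 1, $\hat\pi_{\bar\mu}(c_{\bar\mu})=O(1)$, so $\hat\pi_{\bar\mu}$ is tight. Lemma 2(d) now gives $\hat\pi_{\bar\mu}(G)\ge\mathrm{const}$. By tightness again, $\hat\pi_{\bar\mu}(G\cap C)\ge\mathrm{const}$ for all large cubes $C$ about the origin.

Let $f=(\hat h-H_0)^+$. Equation (4) implies $\hat h\le c_{\bar\mu}+K_{\bar\mu}\hat h$, so on $\mathcal S$

$$f\le c_{\bar\mu}+K_{\bar\mu}c_{\bar\mu}+1_{G^c}K_{\bar\mu}^2f.$$

Integrating against $\hat\pi_{\bar\mu}$ gives $\hat\pi_{\bar\mu}(1_GK_{\bar\mu}^2f)\le2\hat\pi_{\bar\mu}(c_{\bar\mu})$. By Lemma 2(d), for every cube $C$,

$$\frac1m\sum_{s:\,z_s\in C}\hat h(z_{s+1})=O(1).\tag{17}$$

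For $x$ in a cell $Q$, equation (4) and the continuity of $c$ give

$$|\hat h(x)-\hat h_Q|\le o(1)+\frac1l\sum_a\sum_{s\in\partial_a(x)}\hat h(z_{s+1}).$$

Lemma 2(e) and (17), the latter for a slightly larger cube, yield

$$\sum_Q\int_Q|\hat h(x)-\hat h_Q|\,dx\le O(\varepsilon)+o(1).\tag{18}$$

**3. The learned policy.** Fix $H>0$, and put $h=\min(\hat h,H)$ and $h_Q=\min(\hat h_Q,H)$. The function $h$ is bounded, since $\hat h\ge-\hat\eta_m$. We have $K_ah(x)\ge\sum_QK_a(x,Q)h_Q$. The transition densities are bounded, so (18) gives

$$P_ah(x)-K_ah(x)\le H\sum_Q|P_a(x,Q)-K_a(x,Q)|+HP_a(x,C^c)+O(\varepsilon)+o(1).$$

For $x$ in a fixed compact set, the sum tends to zero by Lemma 2(b). The next two terms are small if we choose first $C$ large and then $\varepsilon$ small. For all $x$ the left side is at most $H$. Writing $\hat\mu=\hat\mu_m$ and using tightness, we obtain

$$\pi_{\hat\mu}(h-K_{\hat\mu}h)=\pi_{\hat\mu}(P_{\hat\mu}h-K_{\hat\mu}h)\le o(1).$$

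Where $\hat h\le H$, equation (4) gives $h-K_{\hat\mu}h\ge c_{\hat\mu}-\hat\eta_m$. Elsewhere $h-K_{\hat\mu}h\ge0$. Hence

$$\pi_{\hat\mu}\big(c_{\hat\mu}1\{\hat h\le H\}\big)\le\hat\eta_m+o(1).$$

By (16) and (18), $\operatorname{vol}(C\cap\{\hat h>H\})=O(1/H)$ for every cube $C$. The laws $\pi_\mu$ are tight and have uniformly bounded densities, so $\pi_{\hat\mu}(\hat h>H)$ is asymptotically as small as we wish when $H$ is large. By (3) and Hölder's inequality, so is the cost incurred on $\{\hat h>H\}$. Thus $\eta_{\hat\mu_m}\le\hat\eta_m+o(1)$. ∎
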